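# One-Round Inference for Maximin Effects: The Trade-off between Summary Size and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo's confidence interval for a high-dimensional maximin effect has parametric length when $n\gg(s\log p)^2$. Under covariate shift, it requires each study to return to its raw data after seeing the estimates of the others. We examine how far this second round can be removed. We assume a fixed number of Gaussian studies, a known target covariance, a well-conditioned regression Gram matrix, and $p\ge n\ge(s\log p)^2$. For $1\le D\le s$ and $1\le r\le n$, we construct one-round summaries of $O(p(r+\log n))$ bits, computable in time $p^{O(D)}$, that yield intervals with length of order
$$n^{-1/2}+s\log p\big/\sqrt{n\max\{r,\,nD/s\}} .$$
For $p\ge n^7$, identity target covariance and a coordinate of the maximin effect, we prove a lower bound of the same order. It covers all summaries that are sums of functions of the outcome and $D$ covariates, have sensitivity $r$ per covariate, and are reported with unit Gaussian noise. The analyst is unrestricted. Thus, once $s^3\log^2p\gg n$, parametric length requires order $p(s\log p)^2$ noisy standardized polynomials of bounded degree, although $O(p\log n)$ bits suffice with unlimited computation. At the edge of Guo's sparsity range, this is the number of entries in the raw design.

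## 1 Introduction

### 1.1 Problem formulation

Hospitals and genetic consortia often release a summary of their data once, and the summaries are combined later. We study whether this practice permits accurate inference for associations that are stable across studies.

Suppose that $L$ independent studies each have $n$ observations from
$$Y_i^{(l)}=[X_{i\cdot}^{(l)}]^\top b^{(l)}+\epsilon_i^{(l)},\qquad 1\le l\le L,$$
where $b^{(l)}\in\mathbb R^p$ is $s$-sparse and the covariates have unknown covariance $\Sigma^{(l)}$. For a target population with covariance $\Sigma^{\mathbb Q}$, the maximin effect is (Guo, 2020, Proposition 1)
$$\beta^*=\sum_{l}\gamma_l^*b^{(l)},\qquad \gamma^*=\arg\min_{\gamma\in\Delta^L}\gamma^\top\Gamma\gamma,\qquad \Gamma_{ll'}=[b^{(l)}]^\top\Sigma^{\mathbb Q}b^{(l')},$$
where $\Delta^L$ is the simplex. When $\Gamma$ is well conditioned and $n\gg(s\log p)^2$, Guo obtains a confidence interval (CI) for $w^\top\beta^*$ of length $O(\|w\|_2/\sqrt n)$.

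That construction debiases $\Gamma_{ll'}$ with a projection direction $\hat u$ satisfying $\hat\Sigma^{(l)}\hat u\approx\Sigma^{\mathbb Q}\hat b^{(l')}$. Without covariate shift one takes $\hat u=\hat b^{(l')}$, and two numbers per covariate from each study suffice. With covariate shift, $\hat u$ depends on the design of one study and the estimate of another. This calls for a second round of communication.

We ask whether the parametric length can be obtained in one round, where each study knows $w$ and $\Sigma^{\mathbb Q}$ but nothing about the other studies.

### 1.2 Our results and contribution

Our upper and lower bounds are both of order
$$\rho(D,r)=\frac1{\sqrt n}+\frac{s\log p}{\sqrt{n\max\{r,\;nD/s\}}},\tag{1}$$
where $r$ measures summary size per covariate and $D$ measures computation. This rate is parametric exactly when $\max\{r,nD/s\}\gtrsim(s\log p)^2$. Guo's sample size condition therefore reappears with a smaller effective sample size.

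The table gives the cost of parametric length under Conditions (A1) and (A2) of Section 5. The last lower bound also assumes $p\ge n^7$.

| Setting | Sufficient | Necessary |
|---|---|---|
| No shift, polynomial time | $O(p\log n)$ bits | $\Omega(p)$ bits |
| Shift, unlimited time | $O(p\log n)$ bits | $\Omega(p)$ bits |
| Shift, polynomial time, $s^3\log^2p\lesssim n$ | $O(p\log n)$ bits | $\Omega(p)$ bits |
| Shift, polynomial time, $s^3\log^2p\gg n$ | $O(ps^2\log^2p)$ bits | $\Omega(ps^2\log^2p)$ statistics, if they are noisy standardized polynomials of bounded degree |

The paper makes two contributions.

1. We prove the lower bound (1) for a class of summaries that includes low-degree polynomials (Theorem 2). Only one study is restricted. The analyst may hold all other raw data and use unlimited computation.
2. We give algorithms with length (1), including its logarithmic factors (Theorem 1). They show that the restriction on computation in Theorem 2 cannot be dropped.

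### 1.3 Related works

Maximin effects were introduced by Meinshausen and Bühlmann (2015), and low-dimensional CIs by Rothenhäusler et al. (2016). Wang et al. (2023) and Guo et al. (2025) extend the framework to general learners and to cross-entropy loss. We know of no earlier lower bound on the summaries needed for maximin inference.

Lee et al. (2015) average debiased Lasso estimators in one round. Braverman et al. (2016), Hadar et al. (2019) and Acharya et al. (2022) prove communication lower bounds for related estimation problems. Such bounds allow unlimited computation, so by Theorem 1 they cannot give our Theorem 2. Li et al. (2022) study marginal statistics together with a reference panel of $\tilde n$ rows. With sparse precision columns, they obtain a remainder of order $s\log p/\sqrt{n\tilde n}$. This is the closest precedent for the dependence on $r$ in (1). Their lower bounds concern that fixed form of summary.

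Our restriction on computation follows the low-degree method (Hopkins, 2018) in its coordinate-degree form (Kunisky, 2024). Our example combines the hidden design correlations of Cai and Guo (2017) with a planted block as in sparse PCA (Berthet and Rigollet, 2013). The dependence on $D$ parallels Ding et al. (2024). Usually the low-degree method restricts the final test. We restrict only the encoder and obtain a total variation bound, using soft covering (Wyner, 1975; Han and Verdú, 1993). Efficient compression for an unlimited receiver has been studied in worst-case complexity (Dell and van Melkebeek, 2014).

**Notations.** We write $X_j\in\mathbb R^n$ for the $j$-th column of $X$, $e_j$ for a basis vector, and $\pi$ for $N(0,I_n)$. Mutual information is $I(\cdot\,;\cdot)$, in nats. Constants $c,C$, including those implicit in $\lesssim$, depend only on $L$ and the level $\alpha\in(0,1/2)$. Terms $o(1)$ vanish as $n\to\infty$, uniformly in all other quantities.

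## 2 One-Round Summaries: Order and Size

Write $(X,Y)$ for the data of study 1. Let $\mathbf P_0$ be the law under which $X$ has independent $N(0,1)$ entries and $Y=X_1+\varepsilon$, with $\varepsilon\sim\pi$ independent of $X$. A *noisy summary* is
$$\mathcal M=F(X,Y)+\xi,\qquad \xi\sim N(0,I_m),$$
where $m$ is arbitrary. The map $F$ may also depend on an independent random seed known to the analyst.

The summary has **order $D$** if $F$ is a finite sum of $\mathbf P_0$-square-integrable terms, each depending on $Y$, $X_1$ and at most $D$ other columns. The terms may be arbitrary nonlinear functions. A summary of order $D$ has **size $r$** if one of the following holds:

- (S1) $F$ is locally Lipschitz in $X_2,\dots,X_p$, and $\sum_{j\ge2}\mathbf E_0\|\partial F/\partial X_j\|_F^2\le rp$.
- (S2) $\sum_{i\le m}\operatorname{Var}_0(F_i)\le rp/(sD)$.

Condition (S1) bounds the sensitivity per covariate. Condition (S2) admits discontinuous statistics, at the price of the factor $sD$.

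| Statistics | Order | Size under (S1) |
|---|---|---|
| All marginal scores $X_j^\top Y/\sqrt n$ | 1 | 2 |
| The first $r$ rows of $X$ | 1 | $r$ |
| $d$ off-diagonals of $X^\top X/\sqrt n$ | 2 | $2d$ |
| $m$ polynomials of degree at most $D$ with $\mathbf P_0$-variance at most 1 | $D$ | $Dm/p$ |

We call the polynomials in the last row *standardized*. Their size follows from the Hermite expansion. Reporting with noise level $\delta$ instead of 1 multiplies the size by $\delta^{-2}$.

## 3 The Inference Challenge: Hidden Suppressor Variables

We now construct the example behind the lower bound. Call the columns $L+1,\dots,p$ *free*, and put $k=\lfloor(s-1)/2\rfloor$. Fix disjoint sets $S,T$ of $k$ free columns, signs $\eta\in\{\pm1\}^T$ and $\zeta\in\{\pm1\}$, and small $\theta,\tau>0$. Let $\nu=\tau/\sqrt k$.

With $\varepsilon,W_1,\dots,W_p$ independent draws from $\pi$, set $g=k^{-1/2}\sum_{j\in S}W_j$ and
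$$Y=X_1+\varepsilon,\qquad X_j=\begin{cases}\sqrt{1-\theta^2}\,W_j+\theta\varepsilon,& j\in S,\\ \sqrt{1-\nu^2}\,W_j+\nu\eta_j\zeta g,& j\in T,\\ W_j,&\text{otherwise.}\end{cases}\tag{2}$$
The target has identity covariance. The other studies have identity covariance, unit noise variance, and
$$b^{(2)}=e_2+u,\qquad u=k^{-1/2}\sum_{j\in T}\eta_je_j,\qquad b^{(l)}=e_l\quad(l\ge3).\tag{3}$$

The covariates in $T$ are uncorrelated with $Y$. They nevertheless have nonzero regression coefficients, because they explain part of the noise in the covariates in $S$. Study 2 loads on exactly these covariates. Lemma 2 below shows that changing $\zeta$ moves $\beta_1^*$ by order $\tau\theta\sqrt k$.

Intuitively, a study that knows $u$ can search for $S$ by correlating $Xu$ with each column, where the signal is about $\tau/\sqrt k$. A study that does not know $u$ sees correlations of only $\tau/k$ between $S$ and $T$. It must search over large sets of columns, or release enough for the analyst to do the search.

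## 4 One-Round Inference Methods for Maximin Effects

### 4.1 Pilot estimators and aggregation

Each study uses three folds of size $n_0=\lfloor n/3\rfloor$. On the first fold it computes the Lasso, keeps the $s$ largest entries in absolute value, and rounds them to $n^{-1}\mathbb Z$. Call the result $\hat b^{(l)}$, and let $h^{(l)}=b^{(l)}-\hat b^{(l)}$. On the second fold, written $(X,Y)$, it computes
$$\hat\Sigma=X^\top X/n_0,\qquad Z=X^\top(Y-X\hat b^{(l)})/n_0 .$$

The study releases $\hat b^{(l)}$ and one of the two summaries below. It uses Section 4.2 if $r\le nD/s$ and Section 4.3 otherwise. Either summary gives the analyst an estimate $\hat\psi_l(x)$ of $x^\top\Sigma^{\mathbb Q}h^{(l)}$ for $s$-sparse $x$. The study also releases an estimate $\hat a_l$ of $w^\top b^{(l)}$. The analyst forms
$$\hat\Gamma_{ll'}=[\hat b^{(l)}]^\top\Sigma^{\mathbb Q}\hat b^{(l')}+\hat\psi_l(\hat b^{(l')})+\hat\psi_{l'}(\hat b^{(l)}),\qquad \hat\gamma\in\arg\min_{\gamma\in\Delta^L}\gamma^\top\hat\Gamma\gamma,$$
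and reports
$$\mathrm{CI}=\textstyle\sum_l\hat\gamma_l\hat a_l\pm C\rho(D,r).\tag{4}$$
Unless stated otherwise, released numbers are clipped to $[-n,n]$ and rounded at random, without bias, to $n^{-1}\mathbb Z$. If a construction fails or exceeds its bit budget, the study sends a default message.

### 4.2 A short summary from a semidefinite program

Let $\mu=\sqrt{\log p/n}$. The study finds $p\times p$ matrices $G$ and $H=H^\top$, with $\|G\|_{\rm op}\le5$, such that
$$\|(G\hat\Sigma-\Sigma^{\mathbb Q})_{A,A'}\|_{\rm op}\le C_1\sqrt D\,\mu\quad\text{for all }|A|=|A'|=D,\tag{5}$$
$$G\hat\Sigma G^\top\preceq9I+H,\qquad \max_{i,j}|H_{ij}|\le C_1\mu.\tag{6}$$
It releases $GZ$, and $\hat\psi_l(x)=x^\top GZ$. For $D=1$, (5) is the entrywise constraint of Javanmard and Montanari (2014). Constraint (6) controls the variance in all sparse directions at once.

### 4.3 A longer summary from a rounded panel

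The study releases $Z$ and a panel of rows from its third fold. Let $r_0=r/18$, and let $t_*$ be the largest integer with $(3/4)^{t_*}\ge\sqrt{\log p/r_0}$. The panel has disjoint batches of $r_t=\lceil r_0(3/4)^t\rceil$ rows, for $1\le t\le t_*$. Each row is rounded to integers twice, independently and without bias, giving $\tilde X_{i\cdot}$ and $\tilde X'_{i\cdot}$. Let $\tilde\Sigma_t$ be the average of $\tilde X_{i\cdot}[\tilde X'_{i\cdot}]^\top$ over batch $t$.

Given a loading $\omega$, set $x_0=\omega$ and
$$x_t=\operatorname{soft}\big(x_{t-1}-\tfrac12\tilde\Sigma_tx_{t-1};\,\lambda_t\big),\qquad \lambda_t=C_2\|x_{t-1}\|_2\sqrt{\frac{\log p}{r_t}},\qquad \hat u(\omega)=\frac12\sum_{t=0}^{t_*}x_t,\tag{7}$$
where soft denotes coordinatewise soft thresholding. Then $\hat\psi_l(x)=\hat u(\Sigma^{\mathbb Q}x)^\top Z$.

For either summary, the study computes $\hat a_l=w^\top\hat b^{(l)}+\hat u(w)^\top Z$ by running (7) itself with $r=n$.

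## 5 Theoretical Justification

We impose the following conditions.

- **(A1)** The covariates of study $l$ are i.i.d. $N(0,\Sigma^{(l)})$, and its errors are i.i.d. $N(0,\sigma_l^2)$ and independent of them. Each $\sigma_l^2$ and all eigenvalues of $\Sigma^{(l)}$ and $\Sigma^{\mathbb Q}$ lie in $[1/2,2]$. Also $\|b^{(l)}\|_0\le s$, $\|b^{(l)}\|_2\le2$ and $\lambda_{\min}(\Gamma)\ge1/2$.
- **(A2)** $L\ge2$ is fixed, $n$ is sufficiently large, $p\ge n$, and $3\le s\le\sqrt n/\log p$. The quantities $s$, $\Sigma^{\mathbb Q}$ and $w$ are known, with $\|w\|_2=1$.

For a given $\Sigma^{\mathbb Q}$, let $\Theta$ be the set of parameters satisfying (A1). A CI is *honest* if it covers $w^\top\beta^*$ with probability at least $1-\alpha$ throughout $\Theta$.

**Theorem 1.** *Assume (A1) and (A2). Let $1\le D\le s$ be an integer and $1\le r\le n$. With suitable constants, the interval (4) is honest and has length $O(\rho(D,r))$. Each summary has $O(p(r+\log n))$ bits and is computable in $p^{O(D)}$ arithmetic operations.*

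Taking $D=s$ and $r=1$ gives parametric length from $O(p\log n)$ bits over the whole range (A2). This is optimal up to the logarithm.

**Proposition 1.** *Assume (A1) and (A2), with $\Sigma^{\mathbb Q}=I$ and $w=e_1$. Suppose study 1 releases any $B$-bit summary, where $1\le B\le p$, and the other studies release their raw data. Every honest CI has worst-case expected length at least $c\sqrt{\log(ep/B)/n}$. This holds even if all $\Sigma^{(l)}$ are known to equal $I$.*

Our main result shows that summaries of low order must be much larger.

**Theorem 2.** *Assume (A1) and (A2), with $\Sigma^{\mathbb Q}=I$, $w=e_1$ and $p\ge n^7$. Let $1\le D\le s$ and $1\le r\le n$. Suppose study 1 releases a noisy summary of order $D$ and size $r$, and the other studies release their raw data. Every honest CI satisfies*
$$\sup_\Theta\mathbf E\,\mathrm{Leng}(\mathrm{CI})\ge c\,\rho(D,r).$$

The next statement follows from (1) and the definitions in Section 2.

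**Corollary 1.** *In the setting of Theorem 2, length $O(n^{-1/2})$ requires*
$$D\gtrsim s^3\log^2p/n\qquad\text{or}\qquad r\gtrsim(s\log p)^2.$$
*In particular, suppose $D=o(s^3\log^2p/n)$. Then $m$ standardized polynomials of degree $D$ must have $m\gtrsim p(s\log p)^2/D$. Arbitrary unit-variance statistics of order $D$ must have $m\gtrsim ps\log^2p/D$. Here the constants also depend on the constant in the length.*

**Remark 1 (The reporting noise is not the obstacle).** A bit can be sent reliably as $\lceil8\log p\rceil$ noisy copies of $\pm1$. By Theorem 1, $O(p\log n\log p)$ noisy statistics of variance at most one and unrestricted order give parametric length. The separation in Corollary 1 is therefore due to the restriction on order.

**Remark 2 (The role of covariate shift).** If $\Sigma^{(l)}=\Sigma^{\mathbb Q}$ is known, one can take $\hat\psi_l(x)=x^\top Z$, as in Guo (2020). This is unbiased, and the proof of Theorem 1 gives parametric length from $O(p\log n)$ bits in polynomial time. In the example proving Theorem 2, the shift $\|\Sigma^{(1)}-\Sigma^{\mathbb Q}\|_{\rm op}$ tends to zero.

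## 6 Conclusion and Discussions

Under (A1) and (A2), the second round of Guo's method can be removed cheaply when $s^3\log^2p\lesssim n$. Beyond that point, our algorithms use either superpolynomial time or $(s\log p)^2$ bits per covariate. Theorem 2 shows that, when $p\ge n^7$, noisy summaries face the same choice between order and size.

Theorem 2 is unconditional, but it concerns the class in Section 2. Order and size stand in for running time and bits, and we do not claim that the algorithms of Section 4 belong to that class. As with other low-degree results, the extension to all efficient algorithms is a conjecture. It also remains open whether the lower bound holds for noiseless polynomials or for $p$ close to $n$. We have not optimized the exponent 7.

---

# Supplement

Section A collects preliminary facts. Sections B, C and D prove Theorem 2, Proposition 1 and Theorem 1, respectively.

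## A Preliminary Facts

For $f\in L^2(\pi)$, let $f^{(d)}$ be its Hermite component of degree $d$. Define
$$\mathcal N_\varrho f(x)=\mathbf Ef\big(\varrho x+\sqrt{1-\varrho^2}\,W\big),\qquad W\sim\pi .$$
We use the following standard facts.

- **(F1)** $\mathcal N_\varrho f=\sum_d\varrho^df^{(d)}$, and $\int\|\nabla f\|^2d\pi=\sum_dd\,\|f^{(d)}\|_2^2$.
- **(F2)** $\|\mathcal N_\varrho f\|_4\le\|f\|_{1+3\varrho^2}$ (Nelson, 1973).
- **(F3)** Suppose $g,X\sim\pi$ are jointly Gaussian with cross-covariance $\pm\nu I$, and $g\to X\to V$ is a Markov chain. Then $I(g;V)\le\nu^2I(X;V)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5).
- **(F4)** If $R$ is symmetric with $\|R\|_F^2\le1/2$, the density $\ell$ of $N(0,I+R)^{\otimes n}$ relative to $N(0,I)^{\otimes n}$ satisfies $\|\ell\|_2^2=\det(I-R^2)^{-n/2}\le e^{n\|R\|_F^2}$.
- **(F5)** Suppose two priors on $\Theta$ give $\beta_1^*$ the constant values $\beta_+$ and $\beta_-$. If the laws of the analyst's observations are within total variation $\delta$, an honest CI has worst-case expected length at least $(1-2\alpha-\delta)|\beta_+-\beta_-|$. Indeed, under either prior it contains both values with probability at least $1-2\alpha-\delta$.

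**Lemma 1.** *Let $u,h$ be supported on free columns, with $\|u\|_2=1$ and $\|h\|_2=o(1)$. Let $b^{(1)}=e_1+h$, $b^{(2)}=e_2+u$, $b^{(l)}=e_l$ for $l\ge3$, and $\Sigma^{\mathbb Q}=I$. Then $\lambda_{\min}(\Gamma)\ge1/2$, and $\beta_1^*$ depends only on $\|h\|_2$ and $t=u^\top h$. Replacing $t$ by $-t$ changes $\beta_1^*$ by at least $c|t|$.*

*Proof.* We have $\Gamma_{11}=1+\|h\|_2^2$, $\Gamma_{12}=t$ and $\Gamma_{22}=2$. Outside this $2\times2$ block, $\Gamma$ agrees with $I$. This gives the eigenvalue bound. The vector $\Gamma^{-1}\mathbf 1$ is positive, so $\gamma^*$ is proportional to it. Hence
$$\beta_1^*=\gamma_1^*=\frac{2-t}{\phi-2t},\qquad \phi=2+\Gamma_{11}+(L-2)(2\Gamma_{11}-t^2)=2L-1+o(1).$$
The values at $t$ and $-t$ differ by $2t(4-\phi)/(\phi^2-4t^2)$. Since $2L-1$ is odd, $|4-\phi|\ge1/2$. ∎

Take identity designs, unit noise variances, $u=e_{L+1}$ and $h=\pm c'n^{-1/2}u$. The Kullback–Leibler divergence between the two full-data laws is $2c'^2$. For small $c'$, Pinsker's inequality, Lemma 1 and (F5) show that every honest CI has
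$$\sup_\Theta\mathbf E\,\mathrm{Leng}(\mathrm{CI})\ge c/\sqrt n.\tag{8}$$

**Lemma 2.** *If $\tau=o(1)$ and $k\theta^2=o(1)$, the example (2)–(3) lies in $\Theta$. The value $\beta_\zeta$ of $\beta_1^*$ does not depend on $(S,T,\eta)$, and $|\beta_+-\beta_-|\ge c\tau\theta\sqrt k$.*

*Proof.* Put $v=k^{-1/2}\sum_{j\in S}e_j$ and $\tau'=\tau\sqrt{1-\theta^2}$. Let $I_S,I_T$ be the coordinate projections. The rows of $(X,Y)$ are i.i.d. Gaussian, with
$$\Sigma^{(1)}=I-\nu^2I_T-\theta^2I_S+\tau^2uu^\top+k\theta^2vv^\top+\zeta\tau'(uv^\top+vu^\top).$$
Thus $\|\Sigma^{(1)}-I\|_{\rm op}=o(1)$. The regression vector is $b^{(1)}=e_1+h$, where $h=\theta\sqrt k\,[\Sigma^{(1)}]^{-1}v$, and the noise variance is $1-o(1)$.

The plane spanned by $u,v$ is invariant under $\Sigma^{(1)}$. On this plane its matrix is
$$\begin{pmatrix}1-\nu^2+\tau^2&\zeta\tau'\\ \zeta\tau'&1-\theta^2+k\theta^2\end{pmatrix},$$
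whose determinant $d_0=1+o(1)$ does not depend on $\zeta$. Therefore
$$h=\frac{\theta\sqrt k}{d_0}\big[(1-\nu^2+\tau^2)v-\zeta\tau'u\big],\qquad \|b^{(1)}\|_0\le2k+1\le s.$$
Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

We first show that the summary is nearly additive in a small random set of columns. We then bound what the additive summary reveals about $g$. Finally, we show that this is too little to identify $\zeta$ when $S$ is unknown.

### B.1 The priors

Let $c_0=[(1-2\alpha)/480]^2$, so that $c_0<10^{-3}$. Choose
$$\theta^2=\frac{c_0\log p}n,\qquad \tau^2=c_0\log p\cdot\min\Big\{\frac{k^2}{nD},\frac kr\Big\},\qquad q=\lceil kp^{1/50}\rceil.\tag{9}$$
By (A2), $\tau^2\le1/\log p$ and $s\theta^2\le n^{-1/2}$, so Lemma 2 applies. Since $s/4\le k\le s/2$, it gives
$$|\beta_+-\beta_-|\ge c\,s\log p\big/\sqrt{n\max\{r,nD/s\}}.\tag{10}$$

Draw disjoint sets $T,\mathcal C_1,\dots,\mathcal C_k$ of free columns uniformly at random, with $|T|=k$ and $|\mathcal C_i|=q$. Form $S$ by choosing one element uniformly from each $\mathcal C_i$, and draw $\eta$ uniformly. Write $\mathbf P_\zeta$ for the resulting joint law.

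Put $\mathcal C=\bigcup_i\mathcal C_i$ and $U=T\cup\mathcal C$. Then $K:=|U|\le np^{1/50}$, and there are at least $p/2$ free columns. Let $\mathcal B$ consist of $\varepsilon$, $X_1,\dots,X_L$ and the seed. Let $X_{\rm out}$ be the free columns outside $U$, and define
$$\mathcal H=(T,\mathcal C_1,\dots,\mathcal C_k,\eta,\mathcal B,X_{\rm out}).$$
The law of $\mathcal H$ does not depend on $\zeta$, and $(\mathcal B,X_{\rm out})$ has its $\mathbf P_0$ law. The data of studies $2,\dots,L$ can be simulated from $\mathcal H$. It therefore suffices to compare the laws of $(\mathcal H,\mathcal M)$ under $\mathbf P_+$ and $\mathbf P_-$.

### B.2 Reduction to an additive summary

Take the Hoeffding decomposition $F=\sum_AF_A$ in the free columns, under $\mathbf P_0$ and conditionally on $\mathcal B$. Its terms are orthogonal and vanish for $|A|>D$. Under (S2), or under (S1) by the Gaussian Poincaré inequality,
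$$\sum_{A\ne\emptyset}\mathbf E_0\|F_A\|^2\le rp.\tag{11}$$
For $J\subseteq U$, set $F^J=\sum_{A:A\cap U=J}F_A$. This is a function of $(\mathcal B,X_{\rm out},X_J)$. Define
$$F^{\rm add}=F^\emptyset+\sum_{j\in U}F^{\{j\}}.$$

**Lemma 3.** $\mathbf E_\zeta\|F-F^{\rm add}\|=o(1)$.

*Proof.* Fix the random sets and signs, and let $|J|=j\le D$. By (2), a row of $(\varepsilon,X_J)$ has covariance $I+R$, where $R$ has zero diagonal. Entries involving $\varepsilon$ are at most $\theta$. Entries within $S$ equal $\theta^2$. All others are at most $\tau/k$ in absolute value. By (9),
$$\|R\|_F^2\le2j\theta^2+jk\theta^4+jD\tau^2/k^2\le4j\theta^2\le1/2.$$
The other arguments of $F^J$ are independent of $(\varepsilon,X_J)$ and have their $\mathbf P_0$ law. The Cauchy–Schwarz inequality and (F4) give, conditionally on the sets and signs,
$$\mathbf E_\zeta\|F^J\|\le p^{2c_0j}\big(\mathbf E_0\|F^J\|^2\big)^{1/2}.$$

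There are at most $K^j$ sets $J$ of size $j$, and by orthogonality
$$\sum_{|J|=j}\mathbf E_0\|F^J\|^2=\sum_{A:|A\cap U|=j}\mathbf E_0\|F_A\|^2.$$
For each $A$ with $|A|\le D$, the probability that $|A\cap U|=j$ is at most $(2DK/p)^j$. Apply Cauchy–Schwarz over $J$, Jensen's inequality over $U$, and (11). This yields
$$\mathbf E_\zeta\|F-F^{\rm add}\|\le\sqrt{rp}\sum_{j\ge2}x^j,\qquad x=p^{2c_0}K\sqrt{2D/p}=o(1).$$
Since $r\le n$, $D\le\sqrt n$ and $p\ge n^7$, the right side is at most $4n^3p^{4c_0+1/25-1/2}=o(1)$. ∎

The total variation between $N(a,I)$ and $N(a',I)$ is at most $\|a-a'\|$. We may therefore replace $\mathcal M$ by $F^{\rm add}+\xi$ at a cost of $o(1)$.

Given $\mathcal H$, write $F^{\{j\}}=f_j(X_j)$. The function $f_j$ has mean zero under $\pi$ and does not depend on $\eta$. Then $F^{\rm add}+\xi$ is a function of $(\mathcal H,X_{\mathcal C},V)$, where
$$V=\sum_{j\in T}f_j(X_j)+\xi .$$

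### B.3 Information about the latent vector

Given $\mathcal H$, consider the channel
$$g\longmapsto V=\sum_{j\in T}f_j\big(\sqrt{1-\nu^2}\,W_j+\nu\eta_jg\big)+\xi.\tag{12}$$

**Lemma 4.** *If $g\sim\pi$ is independent of $\mathcal H$, then $I(g;V\mid\mathcal H)\le3\tau^2r$.*

*Proof.* Write $X_j$ for the argument of $f_j$ in (12).

First suppose (S1) holds. Put $\delta_j=f_j(X_j)-f_j(W_j)$. Compare the law of $V$ given $(g,\mathcal H)$ with that of $\sum_jf_j(W_j)+\xi$, which does not depend on $g$. Joint convexity of the Kullback–Leibler divergence gives
$$I(g;V\mid\mathcal H)\le\tfrac12\mathbf E\Big\|\sum_{j\in T}\delta_j\Big\|^2 .$$
Condition on all of $\mathcal H$ except $\eta$, and let $\mathcal E_j=\int\|\nabla f_j\|_F^2\,d\pi$. By (F1),
$$\mathbf E\|\delta_j\|^2=2\sum_d\big[1-(1-\nu^2)^{d/2}\big]\|f_j^{(d)}\|_2^2\le2\nu^2\mathcal E_j.$$
Given $g$, the $\delta_j$ are independent. Averaging over $\eta_j$ removes the odd degrees, so their conditional means are
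$$m_j(g)=\sum_{d\ge2\text{ even}}\nu^df_j^{(d)}(g),\qquad \mathbf E\|m_j\|^2\le\nu^4\mathcal E_j.$$
Since $k\nu^2=\tau^2\le1$,
$$\mathbf E\Big\|\sum_j\delta_j\Big\|^2\le\sum_j\mathbf E\|\delta_j\|^2+k\sum_j\mathbf E\|m_j\|^2\le3\nu^2\sum_{j\in T}\mathcal E_j.$$
The Hermite expansion of $F^{\{j\}}$ in the free columns consists of a subset of the terms of $F$. Hence, given the random sets, $\mathbf E\,\mathcal E_j\le\mathbf E_0\|\partial F/\partial X_j\|_F^2$. Averaging over $T$ gives $\mathbf E\sum_{j\in T}\mathcal E_j\le2kr$, which proves the claim.

Now suppose (S2) holds. Write $\xi=\sum_{j\in T}\xi_j$ with independent $\xi_j\sim N(0,I/k)$, and put $V_j=f_j(X_j)+\xi_j$. The $V_j$ are independent given $(g,\mathcal H)$, and their sum is $V$. By (F3),
$$I(g;V\mid\mathcal H)\le\sum_jI(g;V_j\mid\mathcal H)\le\nu^2\sum_jI(X_j;V_j\mid\mathcal H)\le\frac{k\nu^2}2\,\mathbf E\sum_{j\in T}\|f_j\|_2^2.$$
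The last expectation is at most $(2k/p)\sum_A|A|\,\mathbf E_0\|F_A\|^2\le2kr/s\le r$. ∎

### B.4 Averaging over the hidden set

Let $\mathbf R$ be the following law of $(\mathcal H,X_{\mathcal C},V)$. The variable $\mathcal H$ has its law from Section B.1. The output $V$ comes from (12) with a fresh input $g\sim\pi$. The columns $X_{\mathcal C}$ are i.i.d. $\pi$ and independent of $(\mathcal H,V)$. This law does not involve $\zeta$.

**Lemma 5.** *The law of $(\mathcal H,X_{\mathcal C},V)$ under $\mathbf P_\zeta$ is within total variation $60\sqrt{c_0}+o(1)$ of $\mathbf R$.*

*Proof.* **The likelihood ratio.** For the channel (12), let $\Lambda(g)$ be the density of $V$ given $(g,\mathcal H)$ divided by its density given $\mathcal H$. Then $\int\Lambda\,d\pi=1$ for each $(\mathcal H,V)$.

Let $\ell$ be the density of $N(\theta\varepsilon,(1-\theta^2)I_n)$ relative to $\pi$. For nonempty $J\subseteq\mathcal C$, put
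$$\ell_J=\prod_{j\in J}\ell(X_j),\qquad g_J=\frac1{\sqrt{|J|}}\sum_{j\in J}\frac{X_j-\theta\varepsilon}{\sqrt{1-\theta^2}}.$$
Under the measure $\ell_J\,d\mathbf R$, the vector $g_J$ has law $\pi$ and is independent of $(\mathcal H,V)$. By (2),
$$d\mathbf P_\zeta/d\mathbf R=\mathbf E_S[\ell_S\Lambda(\zeta g_S)].$$

**Truncation.** Let $\kappa=k\log p/600$ and $\bar\Lambda=\Lambda\mathbf 1\{\Lambda\le e^\kappa\}$. Define
$$\Phi=\mathbf 1\{\|\varepsilon\|^2\le2n\}\,\mathbf E_S[\ell_S\bar\Lambda(\zeta g_S)]\le d\mathbf P_\zeta/d\mathbf R.$$
Under the joint law of the channel input and output, $\log\Lambda$ has mean $I(g;V\mid\mathcal H)$. Its negative part has mean at most $1/e$, because $-x\log x\le1/e$. Markov's inequality, Lemma 4 and (9) give
$$1-\mathbf E_{\mathbf R}\Phi\le\frac{3\tau^2r+1}\kappa+\mathbf P(\|\varepsilon\|^2>2n)\le1800c_0+o(1).\tag{13}$$

**The second moment.** Condition on $(\mathcal H,V)$ with $\|\varepsilon\|^2\le2n$. A Gaussian integral gives
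$$\int\ell^3d\pi=(1-\theta^2)^{-n}(1+2\theta^2)^{-n/2}\exp\Big(\frac{3\theta^2\|\varepsilon\|^2}{1+2\theta^2}\Big)\le e^{8n\theta^2}=p^{8c_0}.$$
Take two choices $S,S'$, and let $J=S\cap S'$ and $j=|J|$. For $j\ge1$, integrate out the columns of $S\setminus J$ and $S'\setminus J$. Cauchy–Schwarz, applied with $\ell_J^2=\ell_J^{3/2}\ell_J^{1/2}$, then gives
$$\mathbf E_{\mathbf R}\big[\ell_S\bar\Lambda(\zeta g_S)\,\ell_{S'}\bar\Lambda(\zeta g_{S'})\big]=\mathbf E_{\mathbf R}\Big[\ell_J^2\,\big(\mathcal N_{\sqrt{j/k}}\bar\Lambda\big)^2(\zeta g_J)\Big]\le p^{4c_0j}\,\big\|\mathcal N_{\sqrt{j/k}}\bar\Lambda\big\|_4^2 .$$
Since $\bar\Lambda\le e^\kappa$ and $\int\bar\Lambda\,d\pi\le1$, we have $\|\bar\Lambda\|_{1+x}\le e^{\kappa x}$ for $x\ge0$. By (F2),
$$\big\|\mathcal N_{\sqrt{j/k}}\bar\Lambda\big\|_4^2\le e^{6\kappa j/k}=p^{j/100}.$$
For $j=0$, the two factors are independent and their expected product is at most 1.

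For independent $S,S'$, the overlap $j$ is $\mathrm{Bin}(k,1/q)$. Therefore
$$\mathbf E_{\mathbf R}\Phi^2\le\exp\big(kp^{4c_0+1/100}/q\big)\le\exp\big(p^{4c_0-1/100}\big)=1+o(1).\tag{14}$$
The total variation equals $\mathbf E_{\mathbf R}(1-d\mathbf P_\zeta/d\mathbf R)_+$, which is at most $[\mathbf E_{\mathbf R}(1-\Phi)^2]^{1/2}$. By (13) and (14), this is at most $\sqrt{3600c_0}+o(1)$. ∎

### B.5 Completion of the proof

By Lemmas 3 and 5, the laws of $(\mathcal H,\mathcal M)$ under $\mathbf P_+$ and $\mathbf P_-$ are within total variation
$$120\sqrt{c_0}+o(1)\le(1-2\alpha)/2 .$$
Then (F5) and (10) give the second term of (1), and (8) gives the first. ∎

## C Proof of Proposition 1

We use the standard argument for the index problem in one-way communication. Let $M$ be the message, and let $\mathcal B$ be as in Section B.1. Under $\mathbf P_0$, the free columns are independent given $\mathcal B$, so $\sum_jI(X_j;M\mid\mathcal B)\le B$. Choose a free column $j$ with $I(X_j;M\mid\mathcal B)\le2B/p$.

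Let $t^2=\log(p/B)/(4n)$. Define $\mathbf P_\pm$ from $\mathbf P_0$ by taking $X_j=\sqrt{1-t^2}\,W_j\pm t\varepsilon$. Then $\Sigma^{(1)}=I$, $b^{(1)}=e_1\pm te_j$ and $\sigma_1^2=1-t^2$. Take the other studies as in (3), with $u=e_j$. By (F4), the likelihood ratio $\ell=\ell(\varepsilon,X_j)$ satisfies $\|\ell\|_2^2\le e^{2nt^2}=\sqrt{p/B}$.

Let $P$ be the $\mathbf P_0$ law of $(\mathcal B,X_j,M)$. Let $P'$ have the same marginals for $(\mathcal B,X_j)$ and $(\mathcal B,M)$, with $X_j$ and $M$ independent given $\mathcal B$. For any event $\mathcal A$ determined by $(\mathcal B,M)$,
$$|\mathbf P_\pm(\mathcal A)-\mathbf P_0(\mathcal A)|=\Big|\int_{\mathcal A}\ell\,d(P-P')\Big|\le2\|\ell\|_2\Big[\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\Big]^{1/2}\le2\sqrt2\,(B/p)^{1/4}.$$
The last step bounds the squared Hellinger distance by $\mathrm{KL}(P\|P')=I(X_j;M\mid\mathcal B)$.

If $B/p$ is below a small constant, Lemma 1 and (F5) give length at least $ct$. Otherwise (8) proves the claim. ∎

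## D Proof of Theorem 1

Each bound below holds with probability at least $1-\delta$, uniformly over $\Theta$, for any fixed $\delta>0$ and sufficiently large constants. We use $O(L^2)$ such bounds, so a small $\delta$ gives coverage $1-\alpha$. We drop the study index where possible.

### D.1 The pilot estimator

Under (A1) and (A2), the Lasso with penalty $C\mu$ has $\ell_2$ error $O(\sqrt s\mu)$ with probability $1-o(1)$ (Bickel et al., 2009; Raskutti et al., 2010). Keeping its $s$ largest entries at most doubles the error, and rounding adds at most $\sqrt s/n$. Hence
$$\|h\|_0\le2s,\qquad\|h\|_2\lesssim\sqrt s\,\mu,\qquad\|h\|_1\lesssim s\mu.\tag{15}$$
Condition on the first folds of all studies, and fix $x=\hat b^{(l')}$. This vector is $s$-sparse with $\|x\|_2\le3$. We show that
$$|\hat\psi_l(x)-x^\top\Sigma^{\mathbb Q}h|\lesssim\rho(D,r).\tag{16}$$

### D.2 The summary of Section 4.2

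Consider $G_0=\Sigma^{\mathbb Q}\Sigma^{-1}$ and $H_0=G_0(\hat\Sigma-\Sigma)G_0^\top$. We have $\|G_0\|_{\rm op}\le4$ and $G_0\Sigma G_0^\top\preceq8I$.

For fixed bounded vectors $a,a'$, the quantity $a^\top(\hat\Sigma-\Sigma)a'$ is an average of centered subexponential variables. Apply Bernstein's inequality to the entries of $H_0$. Apply it also to $G_0(\hat\Sigma-\Sigma)$ on $1/4$-nets of the $D$-sparse unit vectors, which give at most $(9p)^{2D}$ pairs. Since $D\log p\le n$, it follows that $(G_0,H_0)$ satisfies (5) and (6) with $C_1/2$ in place of $C_1$.

By a Schur complement, the constraints form a bounded semidefinite program of size $p^{O(D)}$. Since also $\|\hat\Sigma\|_{\rm op}\lesssim p$, its feasible set contains a ball of radius $p^{-O(1)}$. The ellipsoid method finds a solution in $p^{O(D)}$ operations.

The solution depends on the data only through the second-fold design, and
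$$x^\top GZ-x^\top\Sigma^{\mathbb Q}h=x^\top(G\hat\Sigma-\Sigma^{\mathbb Q})h+x^\top GX^\top\epsilon/n_0.$$
Split $x$ and $h$ into $O(s/D)$ disjoint $D$-sparse pieces each. By (5), (15) and Cauchy–Schwarz, the first term is at most a constant times
$$\sqrt D\,\mu\cdot\frac sD\cdot\sqrt s\,\mu=\frac{s\log p}{\sqrt{n\cdot nD/s}}.$$
Given the design, the second term is centered Gaussian. By (6), its variance is at most $2(9+C_1s\mu)\|x\|_2^2/n_0\lesssim1/n$.

The same decomposition with $x=e_j$, together with a union bound, gives $\|GZ\|_\infty\lesssim1$. Clipping is therefore inactive. Rounding adds variance $O(n^{-2})$. This proves (16), using $O(p\log n)$ bits.

### D.3 The summary of Section 4.3

Here $r>nD/s\ge\sqrt n\log p$, so $r_0\ge\log p$ and every $r_t\ge\log p$. Also $\sum_tr_t\le6r_0\le n/3$, so the third fold has enough rows.

The rounded rows are subgaussian, and $\mathbf E\tilde\Sigma_t=\Sigma$. Batch $t$ is independent of $x_{t-1}$. Bernstein's inequality and a union bound over the $p$ coordinates and $O(\log n)$ batches give
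$$\tfrac12\|(\tilde\Sigma_t-\Sigma)x_{t-1}\|_\infty\le\lambda_t\qquad\text{for all }t.$$
Put $z_t=(I-\Sigma/2)x_{t-1}$. On this event, soft thresholding ensures $\|x_t-z_t\|_\infty\le2\lambda_t$ and $\|x_t\|_2\le\|z_t\|_2$. Since $\|I-\Sigma/2\|_{\rm op}\le3/4$, we obtain $\|x_t\|_2\le(3/4)^t\|\omega\|_2$ and $\|\hat u\|_2\le2\|\omega\|_2$.

The identity $\Sigma x_t/2=x_t-z_{t+1}$ gives
$$\Sigma\hat u-\omega=\sum_{t=1}^{t_*}(x_t-z_t)-z_{t_*+1}.$$
We have $\lambda_t\lesssim(3/4)^{t/2}\|\omega\|_2\sqrt{\log p/r}$. The definition of $t_*$ bounds the last term, so
$$\|\Sigma\hat u-\omega\|_\infty\lesssim\|\omega\|_2\sqrt{\log p/r}.$$
Given the first and third folds, $\hat u^\top Z$ has mean $\hat u^\top\Sigma h$ and variance $O(\|\omega\|_2^2/n)$. By (15),
$$|\hat u^\top Z-\omega^\top h|\lesssim\|\omega\|_2\Big(\frac1{\sqrt n}+\frac{s\log p}{\sqrt{nr}}\Big).\tag{17}$$
Bernstein's inequality gives $\|Z\|_\infty\lesssim1$, so clipping is inactive, and rounding is again negligible. Taking $\omega=\Sigma^{\mathbb Q}x$ proves (16).

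A signed unary code uses $O(1)$ expected bits per panel entry. By Markov's inequality, the panel fits in $O(rp)$ bits. The vector $Z$ takes $O(p\log n)$ bits.

### D.4 The confidence interval

Equation (17) with $\omega=w$ and $r=n$ gives $|\hat a_l-w^\top b^{(l)}|\lesssim n^{-1/2}$. The pilot and $\hat a_l$ take $O(s\log p)$ further bits.

Expand $b^{(l)}=\hat b^{(l)}+h^{(l)}$ in $\Gamma_{ll'}$. Then $\hat\Gamma_{ll'}-\Gamma_{ll'}$ is the sum of two errors of the form (16), minus $[h^{(l)}]^\top\Sigma^{\mathbb Q}h^{(l')}$. The last term is $O(s\log p/n)=O(n^{-1/2})$. Hence $\|\hat\Gamma-\Gamma\|_{\rm op}\lesssim\rho(D,r)$.

As in Guo (2020), adding the first-order conditions for $\hat\gamma$ and $\gamma^*$ yields
$$(\hat\gamma-\gamma^*)^\top\Gamma(\hat\gamma-\gamma^*)\le\hat\gamma^\top(\Gamma-\hat\Gamma)(\hat\gamma-\gamma^*).$$
Thus $\|\hat\gamma-\gamma^*\|_2\le2\|\hat\Gamma-\Gamma\|_{\rm op}$, and
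$$\Big|\sum_l\hat\gamma_l\hat a_l-w^\top\beta^*\Big|\le\max_l|\hat a_l-w^\top b^{(l)}|+2\sqrt L\,\|\hat\gamma-\gamma^*\|_2\lesssim\rho(D,r).$$
A sufficiently large constant in (4) gives the stated coverage. ∎
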